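\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\one{{\bf 1}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp asymptotic stability margin and dwell-time for networks with a fixed contractive coupling and switching slow and fast variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ first-order lags, each of which switches between the time constants $1$ and $\eps$, with dwell-time $\tau$ between events. They are coupled, without delays or impulses, through a mode-independent and possibly nonlinear map with Euclidean Lipschitz constant $\gamma$. Let $N=\min(n,1/\eps,1/\tau)$. We prove that the critical gain, below which all such networks are exponentially stable, is asymptotic to $\pi/(2\ln N)$ as $N\to\infty$. Linear networks attain this threshold. For small $\gamma$, the worst-case minimum dwell-time over all $n$ and $\eps$ is $e^{-\pi/(2\gamma)}$, up to a power of $\gamma$. When the coupling also switches, the critical gain drops to order $N^{-1/2}$. The threshold $\pi/(2\ln n)$ also holds asymptotically for delay-free asynchronous fixed point iterations. Finally, for a given bipartite linear network, a diagonal matrix inequality determines, within a factor $\cO(\ln n)$, how much the coupling can be amplified while stability holds for all $\eps$ without dwell-time.
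\end{abstract}

\section{Introduction}\label{sec:intro}

A system with two time-scales is usually analyzed by treating its slow and fast parts separately \cite{Kokotovic}. Switching can invalidate this separation \cite{Malloci,Chitour}. A further difficulty appears when a switch changes which variables are fast. This happens in hot strip mills, and it led Ben Rejeb, Mor\u{a}rescu, Girard and Daafouz \cite{BenRejeb} to introduce singularly perturbed linear hybrid systems in which the nature of each variable depends on the mode. They gave a sufficient dwell-time, made of a term $\ln(\gamma_{11})/\lambda_s$ and a term that vanishes with the time-scale ratio $\eps$. Here $\lambda_s$ is a decay rate of the reduced order model, and $\gamma_{11}>1$ bounds its jumps in mode-dependent quadratic norms. Haidar, Chitour, Daafouz, Mason and Sigalotti \cite{Haidar} later proved that, for a given system with Hurwitz fast dynamics and a given positive dwell-time, the maximal Lyapunov exponent converges to that of the reduced order model.

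In these works an event may change both the plant and the nature of the variables. This raises a basic question: how much dwell-time does the exchange of slow and fast variables require by itself? We answer it for networks of first-order lags with a fixed coupling of Euclidean gain $\gamma<1$. Such a network is stable when all its variables have the same speed, so any instability is caused by their different speeds. The answer depends on the dimension $n$, on $\eps$ and on the dwell-time $\tau$, to leading order, only through
\begin{equation}\label{eq:N}
N=\min\left(n,\ 1/\eps,\ 1/\tau\right).
\end{equation}
Our contributions are the following:
\begin{itemize}
\item the critical gain is asymptotic to $\pi/(2\ln N)$ as $N\to\infty$, for linear as well as for nonlinear mode-independent couplings (Theorem~\ref{th:law});
\item for small $\gamma$, the worst-case minimum dwell-time of these networks is $e^{-\pi/(2\gamma)}$ up to a power of $\gamma$ (Corollary~\ref{cor:dwell}), whereas it has order $\gamma^2$ for mode-dependent couplings (Proposition~\ref{pr:modes});
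\item the threshold $\pi/(2\ln n)$ is also asymptotically exact for asynchronous iterations without delays (Theorem~\ref{th:async});
\item for each bipartite linear network, and for each linear delay-free asynchronous iteration, a diagonal scaling test for stability under unrestricted switching is conservative by at most a factor $\cO(\ln n)$ in the gain (Theorem~\ref{th:converse}).
\end{itemize}

The bound of \cite{BenRejeb} cannot detect an exponentially small dwell-time. Section~\ref{sec:ill} shows that it is at least $\frac14\ln(1+\gamma^2)$ on a network of two variables, for every choice of the quadratic norms. The theory of asynchronous computation relies on contraction in a maximum norm \cite{Chazan,Bertsekas}, which a Euclidean gain guarantees only when $\gamma<n^{-1/2}$. For linear iterations with arbitrary communication delays, contraction in a weighted maximum norm is also necessary \cite{Chazan}. Without delays, no exact algebraic criterion exists \cite{Kozyakin}. Logarithmic factors are known in the convergence rate of cyclic relaxation for symmetric matrices \cite{Oswald}, where they come from triangular truncation \cite{Kwapien}. That estimate concerns one sweep of a linear iteration, while our schedules may return to a variable any number of times.

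The proof is a small-gain argument in a seminorm on trajectories that is invariant under a separate change of time in each coordinate. Its main step bounds the action of a Lipschitz map on this seminorm, with the optimal leading constant. The seminorm is built from the truncated variation \cite{Lochowski}. We also use rainflow counting \cite{Rychlik,Brokate}, the Douglas integral \cite{Douglas}, and the coarsening of partitions familiar from Young integration \cite{Young} and from jump counting \cite{Bourgain}. The resulting estimate is a relative of the variational Rademacher--Menshov theorem of Lewko and Lewko \cite{Lewko}. Our unstable networks use a Hilbert matrix, as do the classical examples for triangular truncation.

Section~\ref{sec:problem} defines the model and its stability margin. Section~\ref{sec:prelim} introduces the seminorm. The stability and instability theorems are in Section~\ref{sec:stab}, and Section~\ref{sec:ext} contains three extensions. Section~\ref{sec:ill} treats two small examples. The longer proofs are collected in the Appendix.

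\section*{Notation}
The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, with induced matrix norms $\|\cdot\|$ and $\|\cdot\|_\infty$. The vector of ones is $\one$, and inequalities between vectors are componentwise. The letter $C$ denotes a positive absolute constant that may change between occurrences. Constants in $\cO(\cdot)$ are also absolute, and $1/0=\infty$. An \emph{increment} of a function $f$ is a difference $f(t)-f(s)$ with $s\le t$. Increments are \emph{non-overlapping} when the intervals $[s,t]$ have disjoint interiors. A sequence $f_0,\dots,f_m$ is viewed as a function on $\{0,\dots,m\}$. It has $m$ \emph{steps}, and it is \emph{closed} if $f_m=f_0$.

\section{Problem formulation}\label{sec:problem}

Let $\eps\in(0,1]$. The modes $\sigma$ index all the $n\times n$ diagonal matrices $D^\sigma$ with diagonal entries in $\{\eps,1\}$. The variable $x_i$ is fast in mode $\sigma$ if $D^\sigma_{ii}=\eps$, and slow otherwise. We consider
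\begin{equation}\label{eq:sys}
D^{\sigma_k}\dot x(t)=-x(t)+F(x(t)),\qquad t\in[t_k,t_{k+1}),\ k\in\N,
\end{equation}
where $x$ is continuous and $0=t_0<t_1<\cdots$ is unbounded. The switching signal has dwell-time $\tau\in[0,1]$ if $t_{k+1}-t_k\ge\tau$ for all $k$.

\begin{assumption}\label{as:lip}
The map $F:\R^n\to\R^n$ does not depend on the mode, $F(0)=0$, and $|F(x)-F(x')|\le\gamma|x-x'|$ for all $x,x'$, where $0<\gamma<1$.
\end{assumption}

We call $\gamma$ the gain. The condition $F(0)=0$ only places the fixed point of $F$ at the origin.

\begin{remark}
For $F(x)=Mx$, system \eqref{eq:sys} belongs to the class of \cite{BenRejeb}, with state matrix $M-I$ and identity jumps. The symmetric part of $M-I$ is negative definite, and this property passes to principal blocks and Schur complements. Hence the fast dynamics and the reduced dynamics of every mode are Hurwitz, as assumed there.
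\end{remark}

\subsection{Stability margin}

We say that \eqref{eq:sys} is \emph{stable with dwell-time $\tau$} if there are $K,\lambda>0$ such that $|x(t)|\le Ke^{-\lambda t}|x(0)|$ for all solutions and all signals with dwell-time $\tau$. The \emph{margin} $\gamma^*(n,\eps,\tau)$ is the supremum of the gains $\gamma$ for which this holds for every $F$ satisfying Assumption~\ref{as:lip}.

\subsection{Integral form}

Put $y=F\circ x$, and $d_i(t)=1/D^{\sigma_k}_{ii}$ on $[t_k,t_{k+1})$. Then $1\le d_i\le1/\eps$ and $\dot x_i=d_i(y_i-x_i)$. Therefore
\begin{equation}\label{eq:int}
x_i(t)=e^{-\int_0^td_i}x_i(0)+(\cL_iy_i)(t),\qquad
(\cL_if)(t)=\int_0^td_i(s)e^{-\int_s^td_i}f(s)\,ds .
\end{equation}
The system is thus a feedback loop between $F$ and the lags $\cL_i$. Only the lags depend on the switching signal.

\section{Preliminaries}\label{sec:prelim}

Let $f$ be a finite real sequence, or a real function of bounded variation on $[0,T]$. Its truncated variation at level $c\ge0$ is
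\[
V^c(f)=\sup\sum_j(|v_j|-c)_+ ,
\]
where the supremum is over finite families of non-overlapping increments $v_j$ of $f$. In particular, $V^0$ is the total variation. Define
\[
[f]^2=2\int_0^\infty V^c(f)\,dc,\qquad\text{and}\qquad [x]^2=\sum_i[x_i]^2\ \text{ for vector-valued }x.
\]
The two results of this section are proved in the Appendix.

\begin{lemma}\label{le:semi}
\begin{enumerate}[(a)]
\item $[\cdot]$ is a seminorm, and $[f]\le V^0(f)$ for scalar $f$. Non-overlapping increments $v_j$ of a vector-valued $x$ satisfy $\sum_j|v_j|^2\le[x]^2$.
\item $[\cL_if]\le[f]+|f(0)|$.
\item $[\cL_if]^2\le\frac8\eps\int_0^Tf^2$.
\item If $f$ vanishes at $0=s_0<\dots<s_m=T$ and has total variation $a_j$ on $[s_{j-1},s_j)$, then $[f]^2\le8\sum_ja_j^2$.
\end{enumerate}
\end{lemma}

By (b), the lags have gain at most one for every switching signal. The next result gives the gain of the coupling.

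\begin{proposition}\label{pr:main}
Let $F$ satisfy Assumption~\ref{as:lip}.
\begin{enumerate}[(a)]
\item If $x$ is a finite sequence or a continuous path of bounded variation in $\R^n$, then
\[
[F\circ x]\le\gamma\Big(\frac2\pi\ln n+C\sqrt{\ln 2n}\Big)[x].
\]
\item If $x$ is a sequence with $m\ge1$ steps, then, whatever the dimension,
\[
[F\circ x]\le\gamma\Big(\frac2\pi\ln m+C\Big)[x].
\]
\end{enumerate}
\end{proposition}

\section{Stability analysis}\label{sec:stab}

Fix $\eta\in(0,1)$ and let $T=\lceil3600\,\eta^{-4}\rceil$. All our sufficient conditions yield the estimate
\begin{equation}\label{eq:decay}
|x(t)|\le\frac6\eta\,2^{-t/T}|x(0)|,\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{le:window}
Under Assumption~\ref{as:lip}, let $\gamma\le1/8$ and $\gamma(\Lambda+3)\le1-\eta$, with $\Lambda\ge0$. Let $x$ solve \eqref{eq:sys}. Suppose that on each window $[a,a+T]$, $a\in\N$, one can write $y=u+w$ with $u$ of bounded variation, $w=0$ at integer times, and
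\[
[u]\le\gamma\Lambda[x],\qquad\int_a^{a+T}|w|^2\le\eps\gamma^2[x]^2,
\]
the seminorms being taken on that window. Then \eqref{eq:decay} holds.
\end{lemma}

\begin{IEEEproof}
Shift time so that $a=0$. Since $x$ is Lipschitz on the window, $[x]$ is finite. By \eqref{eq:int} and Lemma~\ref{le:semi}(a)--(c),
\[
[x]\le|x(0)|+|y(0)|+[u]+\sqrt8\,\gamma[x]\le2|x(0)|+(1-\eta)[x].
\]
Hence
\begin{equation}\label{eq:bounded}
[x]\le\frac2\eta|x(0)|,\qquad\sup_{[0,T]}|x|\le|x(0)|+[x]\le\frac3\eta|x(0)| .
\end{equation}
For an integer $l<T$, let $k_i(s)=d_i(s)e^{-\int_s^{l+1}d_i}$ on $[l,l+1]$. This kernel is at most $1/\eps$, its integral lies in $[1/2,1]$, and
\[
x_i(l+1)-x_i(l)=\int_l^{l+1}k_i(s)\big(u_i(s)+w_i(s)-x_i(l)\big)ds .
\]
Since $u(l)=y(l)$, the Cauchy--Schwarz inequality gives
\[
\tfrac12|y_i(l)-x_i(l)|\le|x_i(l+1)-x_i(l)|+\sup_{[l,l+1]}|u_i-u_i(l)|+\Big(\frac1\eps\int_l^{l+1}w_i^2\Big)^{1/2}.
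\]
Take Euclidean norms over $(i,l)$. By Lemma~\ref{le:semi}(a), the right-hand side contributes at most $[x]+[u]+\gamma[x]\le2[x]$. As $|y-x|\ge\frac78|x|$, we get $\sum_{l<T}|x(l)|^2\le25[x]^2$. So $|x(l)|\le10|x(0)|/(\eta\sqrt T)$ for some $l<T$. Applying \eqref{eq:bounded} on the window starting at $l$ gives $|x(T)|\le30|x(0)|/(\eta^2\sqrt T)\le|x(0)|/2$. Iteration and \eqref{eq:bounded} yield \eqref{eq:decay}.
\end{IEEEproof}

We now distinguish three cases, according to the term that achieves the minimum in \eqref{eq:N}. Each of the three theorems is valid whether or not its term is the smallest. In their statements, $C_0\ge10$ is a sufficiently large absolute constant. The proofs of Theorems~\ref{th:n}--\ref{th:sharp} are in the Appendix.

\subsection{Case 1: $N=n$}

\begin{theorem}\label{th:n}
Under Assumption~\ref{as:lip}, suppose that
\begin{equation}\label{eq:condn}
\gamma\Lambda_n\le1-\eta,\qquad\text{where}\quad\Lambda_n=\frac2\pi\ln n+C_0\sqrt{\ln2n}.
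\end{equation}
Then \eqref{eq:decay} holds for all $\eps\in(0,1]$ and all switching signals.
\end{theorem}

\subsection{Case 2: $N=1/\tau$}

\begin{theorem}\label{th:tau}
Under Assumption~\ref{as:lip}, let $\tau\in(0,1]$ satisfy
\[
\gamma\Big(\frac2\pi\ln\frac1{\eta^4\tau}+C_0\Big)\le1-\eta .
\]
Then \eqref{eq:decay} holds for all $n$, all $\eps\in(0,1]$ and all signals with dwell-time $\tau$.
\end{theorem}

\subsection{Case 3: $N=1/\eps$}

\begin{theorem}\label{th:eps}
Under Assumption~\ref{as:lip}, let $\eps\in(0,1]$ satisfy
\[
\gamma\Big(\frac2\pi\ln\frac1{\eta^4\eps}+C_0\Big)\le1-\eta .
\]
Then \eqref{eq:decay} holds for all $n$ and all switching signals.
\end{theorem}

\begin{remark}
The proofs of Theorems~\ref{th:n} and \ref{th:eps} only use that the speeds $d_i$ are measurable with values in $[1,1/\eps]$. They therefore cover any number of time-scales.
\end{remark}

\subsection{Sharpness and minimum dwell-time}

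One family of linear networks shows that the three conditions are asymptotically optimal, even when they are combined.

\begin{theorem}\label{th:sharp}
For every sufficiently large real $N$, there are an integer $m\le N$ and a skew-symmetric $M\in\R^{m\times m}$ with
\[
1/\|M\|\ge\frac2\pi\ln N-C\ln\ln N
\]
and the following property. Let $F(x)=Mx$, and make $x_1,\dots,x_m$ fast one at a time, in cyclic order, each for a duration $(\ln N)/N$. Then \eqref{eq:sys} has an exponentially growing solution for every $\eps\le1/N$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{th:law}
For all $n,\eps,\tau$ such that $N=\min(n,1/\eps,1/\tau)\ge3$,
\[
\frac2\pi\ln N-C\ln\ln N\ \le\ \frac1{\gamma^*(n,\eps,\tau)}\ \le\ \frac2\pi\ln N+C\sqrt{\ln N}.
\]
The same bounds hold if the margin is defined with linear couplings only.
\end{theorem}

\begin{IEEEproof}
For the upper bound, take $\eta=1/(2\ln N)$ in the appropriate one of Theorems~\ref{th:n}--\ref{th:eps}. For the lower bound, add $n-m$ uncoupled variables to the network of Theorem~\ref{th:sharp}. Its signal has dwell-time $\tau$, because $\tau\le1/N$. Bounded values of $N$ are covered by increasing $C$.
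\end{IEEEproof}

Let $\tau^*(\gamma)$ be the infimum of the $\tau$ such that, for all $n$ and $\eps$, every system \eqref{eq:sys} satisfying Assumption~\ref{as:lip} with gain $\gamma$ is stable with dwell-time $\tau$.

\begin{corollary}\label{cor:dwell}
For all sufficiently small $\gamma$,
\[
\gamma^{C}e^{-\pi/(2\gamma)}\le\tau^*(\gamma)\le C\gamma^{-4}e^{-\pi/(2\gamma)} .
\]
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{th:tau} with $\eta=\gamma$. For the lower bound, use Theorem~\ref{th:sharp} with $N=\gamma^{-C'}e^{\pi/(2\gamma)}$. For fixed $C'$, we have $\ln\ln N\le2\ln(1/\gamma)$ when $\gamma$ is small. A large enough absolute $C'$ therefore gives $\|M\|\le\gamma$, and so $\tau^*(\gamma)\ge1/N$.
\end{IEEEproof}

Table~\ref{tab} summarizes these results and compares them with those for a mode-dependent coupling, which is treated next.

\begin{table}[t]
\caption{Worst-case thresholds, with $N=\min(n,1/\eps,1/\tau)$.}\label{tab}
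\centering
\begin{tabular}{|c|c|c|}
\hline
coupling & critical gain, $N\to\infty$ & minimum dwell-time over all $n,\eps$, as $\gamma\to0$\\
\hline
mode-independent & $(1+o(1))\,\pi/(2\ln N)$ & $\exp\big(-\pi/(2\gamma)+\cO(\ln(1/\gamma))\big)$\\
\hline
mode-dependent & of order $N^{-1/2}$ & of order $\gamma^2$\\
\hline
\end{tabular}
\end{table}

\section{Extensions}\label{sec:ext}

The three results of this section are proved in the Appendix.

\subsection{Mode-dependent couplings}

Let the modes now range over any finite set, and let each mode carry its own coupling $F^\sigma$, which is $\gamma$-Lipschitz and vanishes at $0$.

\begin{proposition}\label{pr:modes}
Let $N$ be given by \eqref{eq:N}. If $\gamma\le\frac13N^{-1/2}$, every such system is stable with dwell-time $\tau$. If $17N^{-1/2}\le\gamma<1$, some such system with linear couplings is not.
\end{proposition}

\subsection{Asynchronous updates}

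The purely impulsive counterpart of \eqref{eq:sys} is
\begin{equation}\label{eq:async}
x(k+1)=x(k)+\Theta_k\big(F(x(k))-x(k)\big),
\end{equation}
where the $\Theta_k$ are arbitrary diagonal matrices with entries in $[0,1]$. It includes Gauss--Seidel iterations in any order, as well as simultaneous updates of any sets of variables.

\begin{theorem}\label{th:async}
Under Assumption~\ref{as:lip} and condition \eqref{eq:condn}, every solution of \eqref{eq:async} satisfies $|x(k)|\le3|x(0)|/\eta$. It tends to $0$ if $\sum_k(\Theta_k)_{ii}=\infty$ for each $i$. On the other hand, if $\frac2\pi\gamma\ln(n/2)>1$, cyclic updates of single variables diverge for some linear $F$ of norm at most $\gamma$.
\end{theorem}

\subsection{A converse for individual linear networks}

The margin $\gamma^*$ describes the worst coupling of a given gain. For a given matrix $M$, consider
\[
\mu(M)=\inf\{\|EME^{-1}\|:\ E\text{ diagonal and positive definite}\}.
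\]
The condition $\mu(M)<\nu$ is a linear matrix inequality: it asks that $\nu^2Q-M^\top QM$ be positive definite for some diagonal positive definite $Q$. Call $M$ \emph{$q$-partite} if the indices split into $q$ classes such that $M_{ij}=0$ whenever $i$ and $j$ are in the same class, including $i=j$.

\begin{theorem}\label{th:converse}
Let $F(x)=Mx$, and let $K_G<1.8$ be the real Grothendieck constant.
\begin{enumerate}[(a)]
\item If $\mu(M)<1/\Lambda_n$, then \eqref{eq:sys} is stable with dwell-time $0$ for every $\eps\in(0,1]$, and all solutions of \eqref{eq:async} are bounded.
\item If $M$ is $q$-partite and \eqref{eq:sys} is stable with dwell-time $0$ for every $\eps\in(0,1]$, then $\mu(M)\le1+2qK_G$.
\item For any $M$, if all solutions of \eqref{eq:async} are bounded for every choice of the $\Theta_k$, then $\mu(M)\le1+2K_G$.
\end{enumerate}
\end{theorem}

In particular, let $M$ be bipartite with $\mu(M)=1$. The coupling $gM$ is stable for all $\eps$ when $0\le g<1/\Lambda_n$, and is not when $g\ge9$. The dependence on $q$ in (b) cannot be removed. Indeed, $M=\frac12(I-\one\one^\top)$ has $\mu(M)=(n-1)/2$, although $x^\top(I-M)x$ is a common Lyapunov function for all modes.

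\section{Illustration on networks of two and three variables}\label{sec:ill}

\subsection{Dwell-time analysis}

Take $F(x)=\gamma(x_2,-x_1)^\top$ and three modes, in which no variable, $x_1$ alone, or $x_2$ alone is fast. In the reduced order model, an instantaneous passage from the first mode to one of the others and back applies
\[
P_1x=(\gamma x_2,\ x_2)^\top\qquad\text{or}\qquad P_2x=(x_1,\ -\gamma x_1)^\top .
\]
Let $Q$ define the quadratic norm assigned to the first mode in \cite{BenRejeb}. Each passage consists of two events, so both maps have norm at most $\gamma_{11}^2$ with respect to $Q$. The rotation $J$ by a right angle conjugates $P_1$ to $P_2$ and $P_2$ to $P_1$. The same bound therefore holds for $J^\top QJ$, and for $Q+J^\top QJ$, which is a multiple of $I$. Hence $\gamma_{11}^2\ge\|P_1\|=\sqrt{1+\gamma^2}$. The eigenvalues of the first mode have real part $-1$, so $\lambda_s\le1$ and
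\[
\frac{\ln\gamma_{11}}{\lambda_s}\ge\frac14\ln(1+\gamma^2).
\]
For small $\gamma$, Corollary~\ref{cor:dwell} replaces this by an exponentially small value, valid in all dimensions.

\subsection{Numerical example}

The mechanism of Theorem~\ref{th:sharp} already appears for
\[
M=0.55\begin{pmatrix}0&-1&-1\\1&0&-1\\1&1&0\end{pmatrix},\qquad\|M\|=0.55\sqrt3<0.96 .
\]
Make $x_1,x_2,x_3$ fast in turn, each for a time $\sqrt\eps$. As $\eps\to0$, the transition matrix of one cycle tends to $-B$, where $B$ has nonnegative entries and $B\one=(1.1,\ 1.155,\ 1.24025)^\top$. The spectral radius of $B$ is at least $1.1$, so the network is unstable for small $\eps$. Each variable becomes fast exactly when all the terms of its input have the same sign, and then keeps the value it has reached.

\section{Conclusion}

For first-order lags with a fixed contractive coupling, the stability margin under exchange of slow and fast variables is asymptotic to $\pi/(2\ln N)$. To leading order, it is set by whichever of the dimension, the time-scale ratio and the dwell-time is the most favorable. The constant $C_0$ has not been optimized, so the sufficient conditions improve on the square-root bounds only for large $N$. The second-order term in Theorem~\ref{th:law} remains to be determined.

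\appendix

\noindent{\it Proof of Lemma~\ref{le:semi}:}
(a) Each $V^c$ is convex and even in $f$, and $V^{ac}(af)=aV^c(f)$ for $a>0$. So $[\cdot]^2$ is convex, even and homogeneous of degree two, and its square root is a seminorm. The two inequalities follow from $V^c(f)\le(V^0(f)-c)_+$ and $2\int_0^\infty(|v|-c)_+dc=v^2$.

(b) The image under $\cL_i$ of the constant $f(0)$ has total variation at most $|f(0)|$, so we may assume $f(0)=0$. For $a\ge0$, let $\phi_a(t)$ be the time $s\in[0,t]$ with $\int_s^td_i=a$, or $0$ if there is none. Then
\[
\cL_if=\int_0^\infty e^{-a}\,f\circ\phi_a\,da .
\]
As $\phi_a$ is nondecreasing, $V^c(f\circ\phi_a)\le V^c(f)$. Convexity gives $V^c(\cL_if)\le V^c(f)$.

For (c) and (d), note that $\sup|h-\tilde h|\le c/2$ implies $V^c(h)\le V^0(\tilde h)$.

(c) Let $\tilde f$ equal $f$ where $|f|>c/2$, and $0$ elsewhere. Then $|\cL_if-\cL_i\tilde f|\le c/2$. Using Fubini's theorem,
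\[
V^c(\cL_if)\le V^0(\cL_i\tilde f)\le\int_0^Td_i\big(|\tilde f|+|\cL_i\tilde f|\big)\le2\int_0^Td_i|\tilde f|\le\frac2\eps\int_{|f|>c/2}|f| .
\]
Integrate in $c$.

(d) Let $\tilde f$ equal $f$ on the intervals with $a_j>c/2$, and $0$ elsewhere. Then $V^c(f)\le V^0(\tilde f)\le2\sum_{a_j>c/2}a_j$. Integrate in $c$.\hfill$\blacksquare$

\medskip
The proof of Proposition~\ref{pr:main} needs three lemmas. The first bounds the seminorm by an area, and the other two estimate areas.

\begin{lemma}\label{le:rain}
For every closed real sequence $f_0,\dots,f_m$, there is a closed sequence $g=(g_1,\dots,g_m,g_1)$ such that $S=\sum_jg_j(f_j-f_{j-1})$ satisfies $[f]^2\le S$ and $[g]^2\le4S$.
\end{lemma}

\begin{IEEEproof}
If $f$ is constant, take $g=0$. Otherwise, regard $f$ as cyclic. For $a<a'$, label its terms below $a$ by $-$, label those above $a'$ by $+$, and discard the others. Let $\nu_f(a,a')$ be the number of cyclic sign changes, and put
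\[
X(f)=2\iint_{a<a'}\nu_f(a,a')\,da\,da' .
\]
An increment $v$ crosses the band $[a,a+c]$ for a set of $a$ of measure $(|v|-c)_+$. Hence $V^c(f)\le\int\nu_f(a,a+c)\,da$, and $[f]^2\le X(f)$.

Suppose that four consecutive terms $p,q,r,s$ satisfy $p\le r<q\le s$. Deleting $q$ and $r$ lowers $\nu_f(a,a')$ by $2$ if $r<a<a'<q$. Otherwise it leaves $\nu_f(a,a')$ unchanged: no $+$ precedes a $-$ among the four terms, a $-$ on $q$ or $r$ forces one on $p$, and a $+$ on $q$ or $r$ forces one on $s$. So the deletion lowers $X$ by exactly $2(q-r)^2$.

Group the steps of $f$ into an even number of runs of positive height, alternately nondecreasing and nonincreasing. We take $g$ constant on each run. We may keep only the endpoints of the runs, since this changes neither $S$ nor $X$. Let $b$ be the smallest height of a run. By induction on the number of runs, we construct $g$ such that $S=X(f)$, $X(g)=4X(f)$, and the value of $g$ on each rising run exceeds its values on the adjacent runs by at least $2b$.

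With two runs, take $g=b$ on the rising one and $g=-b$ on the other. Then $S=X(f)=2b^2$ and $X(g)=8b^2$. With more runs, choose one of height $b$. After changing the signs of $f$ and $g$ if necessary, it falls from $q$ to $r$. By minimality, the preceding term $p$ and the following term $s$ satisfy $p\le r<q\le s$. Deleting $q,r$ merges three runs into one rising run, and all heights remain at least $b$. Apply the induction hypothesis, and let $\alpha$ be the value it assigns to the merged run. Assign $\alpha,\alpha-2b,\alpha$ to the three original runs. Both $S$ and $X(f)$ increase by $2b^2$. The preceding value of $g$ is at most $\alpha-2b$, so the deletion rule applies to $g$, and $X(g)$ increases by $8b^2$. The separation property is preserved.
\end{IEEEproof}

For a sequence $w_j=(y_j,g_j)\in\R^n\times\R^n$, $0\le j\le m$, define
\[
\cA(w)=\frac12\sum_{j=1}^m(g_j+g_{j-1})^\top(y_j-y_{j-1}).
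\]
This is the integral of $g^\top dy$ along the polygon through the $w_j$. Let $W(w)^2$ be the maximum of $\sum_j|v_j|^2$ over families of non-overlapping increments of $w$.

\begin{lemma}\label{le:cell}
For every such sequence with $m\ge1$ steps,
\[
2\pi\,|\cA(w)-\cA(w_0,w_m)|\le(\ln m+25)\,W(w)^2 .
\]
\end{lemma}

\begin{IEEEproof}
Write $W=W(w)$. Interpolate $w$ linearly on $[0,m]$, return linearly from $w_m$ to $w_0$ on $[m,2m]$, and extend with period $2m$. Then $\cA(w)-\cA(w_0,w_m)=\oint g^\top dy$. Let $\hat w_k=(\hat y_k,\hat g_k)$ be the Fourier coefficients, with frequencies $\omega_k=\pi k/m$, and let
\[
D(h)=\int_0^{2m}|w(t+h)-w(t)|^2dt=2m\sum_k4\sin^2(\omega_kh/2)|\hat w_k|^2 .
\]
By Parseval's identity and $\int_0^\infty4\sin^2(\omega h/2)h^{-2}dh=\pi|\omega|$,
\[
\Big|\oint g^\top dy\Big|\le2m\sum_k|\omega_k||\hat y_k||\hat g_k|\le m\sum_k|\omega_k||\hat w_k|^2=\frac1{2\pi}\int_0^\infty\frac{D(h)}{h^2}\,dh .
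\]
We have $D(h)\le h^2\int_0^{2m}|\dot w|^2\le2h^2W^2$ and $D(h)\le2mW^2$. So the ranges $h\le1$ and $h\ge m$ each contribute at most $2W^2$ to the last integral.

Let $1\le h\le m$. Let $\bar w$ agree with $w$ on $[0,m]$ and be continued by constants outside. It is an average of translates of the step function with values $w_0,\dots,w_m$. Grouping the times $t$ by their residue modulo $h$, and using convexity, gives
\[
\int_\R|\bar w(t+h)-\bar w(t)|^2dt\le hW^2 .
\]
For $t$ in the period $[-h,2m-h]$, the increments of $w$ and $\bar w$ over $[t,t+h]$ differ by at most $2Wh/m$. Hence $D(h)\le hW^2(1+3\sqrt{h/m})^2$. This range contributes at most $(\ln m+21)W^2$.
\end{IEEEproof}

\begin{lemma}\label{le:area}
Let $F$ be $1$-Lipschitz. Let $z_j=(x_j,g_j)\in\R^{2n}$ be a closed sequence with $m$ steps, and put $w_j=(F(x_j),g_j)$. Then $2\pi|\cA(w)|\le\kappa[z]^2$ holds both with $\kappa=\ln m+25$ and with $\kappa=\ln n+C\sqrt{\ln2n}$.
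\end{lemma}

\begin{IEEEproof}
On every subsequence, $W(w)\le W(z)$, and $W(z)\le[z]$ by Lemma~\ref{le:semi}(a). The first bound thus follows from Lemma~\ref{le:cell}. For the second, assume $[z]>0$ and put
\[
d=2n,\qquad R=\big\lceil e^{\sqrt{\ln d}}\big\rceil\ge2,\qquad r_k=R^{-k},\qquad\alpha_k=\frac{r_k}{R^2\sqrt d}\qquad(k\in\mathbb Z).
\]

\emph{Step 1: splitting the seminorm by scale.} Let $z^1,\dots,z^d$ be the coordinate sequences of $z$, and let $e_k=2\sum_i\int_{\alpha_k}^{r_k}V^c(z^i)\,dc$. Counting the intervals $[\alpha_k,r_k]$ that contain a given $c$ gives
\begin{equation}\label{eq:Sigma}
\sum_ke_k\le\Sigma:=\Big(\frac{\ln d}{2\ln R}+3\Big)[z]^2 .
\end{equation}
By the definition of $V^c$, any non-overlapping increments $v_l$ of $z$ satisfy
\begin{equation}\label{eq:ek}
\sum_l\sum_i\big(\min(|v_l^i|,r_k)-\alpha_k\big)_+^2\le e_k .
\end{equation}
If $|v_l|>r_k$, the vector with entries $\min(|v_l^i|,r_k)$ has norm at least $r_k$. The corresponding term of \eqref{eq:ek} is then at least $(r_k-\sqrt d\,\alpha_k)^2\ge r_k^2/2$. So there are at most $2e_k/r_k^2$ non-overlapping increments of norm larger than $r_k$.

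\emph{Step 2: coarsening.} Choose $K$ with $mr_K^2\le\Sigma$, and let $Z_K=z$. Given the subsequence $Z_{k+1}$, cut it from left to right into cells, consecutive cells sharing an endpoint. Each cell is the longest block with at most $4R^2$ steps and diameter at most $r_k$. If its first step already has length larger than $r_k$, the cell is that single step. The endpoints of the cells form $Z_k$. Let $m_k$ be its number of steps. Once $r_k$ exceeds the diameter of $z$, this number decreases strictly until it equals one. We stop at the first level $k_0$ with $m_{k_0}=1$.

Every cell except the last either has $4R^2$ steps, or has diameter larger than $r_k$ once the following step is added. The cells of the second kind, so extended, split by parity into two non-overlapping families. By Step 1,
\[
m_k-1\le\frac{m_{k+1}}{4R^2}+\frac{4e_k}{r_k^2}.
\]
For $k_0<k<K$ we have $m_k\le2(m_k-1)$, so $\beta_k=m_kr_k^2$ satisfies $\beta_k\le\beta_{k+1}/2+8e_k$. Summing,
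\begin{equation}\label{eq:beta}
\sum_{k_0<k\le K}\beta_k\le2\beta_K+16\Sigma\le25\Sigma .
\end{equation}

\emph{Step 3: summing over cells.} Let $W_k^2$ be the sum of $W^2$ over the cells of level $k$ that have more than one step. It is attained by at most $m_{k+1}$ non-overlapping increments of $z$, each of norm at most $r_k$. By \eqref{eq:ek} and the triangle inequality,
\[
W_k\le\sqrt{e_k}+\alpha_k\sqrt{d\,m_{k+1}}=\sqrt{e_k}+\sqrt{\beta_{k+1}}/R .
\]
With \eqref{eq:Sigma} and \eqref{eq:beta}, this gives $\sum_{k_0\le k<K}W_k^2\le(1+5/R)^2\Sigma$.

Replacing $Z_{k+1}$ by $Z_k$ replaces each cell by its chord, and single steps are unaffected. By Lemma~\ref{le:cell}, the value of $2\pi\cA$ on the corresponding subsequence of $w$ changes by at most $(2\ln R+27)W_k^2$. At level $k_0$ this value is $0$, because $z$ is closed. Therefore
\[
2\pi|\cA(w)|\le(2\ln R+27)\Big(1+\frac5R\Big)^2\Big(\frac{\ln d}{2\ln R}+3\Big)[z]^2 .
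\]
By the choice of $R$, the coefficient is $\ln d+\cO(\sqrt{\ln d})$.
\end{IEEEproof}

\medskip
\noindent{\it Proof of Proposition~\ref{pr:main}:}
Dividing $F$ by $\gamma$, we may take it $1$-Lipschitz. Let $x$ be a sequence with $m$ steps. Run through it forwards and then backwards to get a closed sequence $\bar x$ with $2m$ steps, and let $\bar y=F\circ\bar x$. This doubling multiplies each $V^c$ by exactly two. Indeed, an increment that straddles the turning point can be moved, without creating an overlap, to the half in which it extends farther. Hence $[\bar x]^2=2[x]^2$ and $[\bar y]^2=2[F\circ x]^2$.

Apply Lemma~\ref{le:rain} to each coordinate of $\bar y$. We obtain vectors $g_1,\dots,g_{2m}$ such that $S=\sum_jg_j^\top(\bar y_j-\bar y_{j-1})$ satisfies $[\bar y]^2\le S$ and $[g]^2\le4S$. For $\theta>0$, let $z$ be the closed sequence with $4m$ steps
\[
(\bar x_0,\theta g_1),\ (\bar x_1,\theta g_1),\ (\bar x_1,\theta g_2),\ (\bar x_2,\theta g_2),\ \dots,\ (\bar x_{2m},\theta g_{2m}),\ (\bar x_{2m},\theta g_1).
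\]
Then $\cA(w)=\theta S$ and $[z]^2\le[\bar x]^2+4\theta^2S$. Lemma~\ref{le:area} gives $2\pi\theta S\le\kappa([\bar x]^2+4\theta^2S)$. Taking $\theta=\pi/(4\kappa)$ yields
\[
[\bar y]^2\le S\le(2\kappa/\pi)^2[\bar x]^2 .
\]
The two values of $\kappa$ prove (b), and (a) for sequences. For a continuous path, sample at nested dyadic times. Sampling does not increase $[x]$, and the truncated variations of the samples of $F\circ x$ increase to those of $F\circ x$. Monotone convergence completes the proof.\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{th:n}:}
Here and in the next two proofs, $C_0\ge10$ ensures $\gamma\le1/8$. Apply Lemma~\ref{le:window} with $u=y$ and $w=0$, using Proposition~\ref{pr:main}(a).\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{th:tau}:}
The events cut a window of length $T$ into $m\le3T/\tau$ intervals, with endpoints $s_0<\dots<s_m$. Let $\tilde y$ equal $y(s_j)$ on $[s_j,s_{j+1})$, with $\tilde y(s_m)=y(s_m)$. By Proposition~\ref{pr:main}(b),
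\begin{equation}\label{eq:step}
[\tilde y]\le\gamma\Big(\frac2\pi\ln m+C\Big)[x].
\end{equation}
Fix an interval $[a,b]=[s_{j-1},s_j]$, and let $\ell_j=\int_a^b|\dot x|$. Let $G$ be the set of its fast variables or the set of its slow variables, with common speed $d$. On this interval,
\[
x_G(t)-x_G(a)=(1-e^{-d(t-a)})\big(y_G(a)-x_G(a)\big)+\int_a^td\,e^{-d(t-s)}\big(y_G(s)-y_G(a)\big)ds .
\]
The derivative of the last term is the convolution of $\dot y_G$ with a kernel of mass at most one. So this term describes a path of length at most $\gamma\ell_j$. The first term runs monotonically along a segment, whose length is therefore at most $|x(b)-x(a)|+\gamma\ell_j$. Adding the two groups gives $\ell_j\le2|x(b)-x(a)|+4\gamma\ell_j$. Thus $\ell_j\le4|x(b)-x(a)|$, and $\sum_j\ell_j^2\le16[x]^2$.

By Minkowski's inequality, $\sum_i(\int_a^b|\dot y_i|)^2\le\gamma^2\ell_j^2$. Lemma~\ref{le:semi}(d) now gives $[y-\tilde y]\le12\gamma[x]$. Since $T\le C\eta^{-4}$, we conclude from \eqref{eq:step} that
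\[
[y]\le\gamma\Big(\frac2\pi\ln\frac1{\eta^4\tau}+C\Big)[x].
\]
Apply Lemma~\ref{le:window} with $u=y$ and $w=0$.\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{th:eps}:}
Cut the window into $m\le2T/\eps$ intervals of length $1/\lceil1/\eps\rceil$, and define $\tilde y$ as above. Then \eqref{eq:step} holds. The remainder $w=y-\tilde y$ vanishes at integer times, and by Lemma~\ref{le:semi}(a),
\[
\int|w|^2\le\eps\gamma^2\sum_j\ \sup_{[s_{j-1},s_j]}|x-x(s_{j-1})|^2\le\eps\gamma^2[x]^2 .
\]
Apply Lemma~\ref{le:window} with $u=\tilde y$.\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{th:sharp}:}
\emph{Step 1: the matrix.} For $m\ge2$, define the skew-symmetric $H\in\R^{m\times m}$ by
\[
H_{jk}=\frac1{m\sin(\pi(j-k)/m)}\quad(j\ne k),\qquad H_{jj}=0 .
\]
Montgomery and Vaughan \cite{MV} proved that $|\sum_{j\ne k}u_j\bar u_k/\sin\pi(\theta_j-\theta_k)|\le\Delta^{-1}\sum_j|u_j|^2$ for complex $u_j$, whenever the $\theta_j$ are $\Delta$-separated modulo one. Hence $\|H\|\le1$. The absolute values in every row of $H$ have the same sum $s$. From $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$,
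\begin{equation}\label{eq:s}
\frac2\pi\ln\frac m2\le s\le1+\ln m .
\end{equation}
Write $H/s=L-U$, where $L$ and $U$ are nonnegative, and strictly lower and upper triangular respectively. For $G\ge1$, let $B_G=(I-GL)^{-1}GU$. Since $(L+U)\one=\one$, the matrix $B_1$ is stochastic. Expanding the inverse shows that $B_G\ge GB_1$ entrywise.

Put $\ell=\ln N$ and $\delta=\ell/N$. Let $m$ be the largest even integer not exceeding $N/\ell^5$, and set
\[
G=1+\ell^{-3},\qquad M=G(L-U).
\]
By \eqref{eq:s}, $1/\|M\|\ge s/G\ge\frac2\pi\ln N-C\ln\ln N$. We also have $1\le s\le\ell$ and $G\le3/2$ for large $N$.

\emph{Step 2: two estimates.} Split the indices into two consecutive halves. The two diagonal blocks of $L$ have row sums at most $1/2$. Block inversion shows that $(I-GL)^{-1}$ and $(I-L)^{-1}$ have $\|\cdot\|_\infty$ at most $C$. Consequently $\|B_G-B_1\|_\infty\le C\ell^{-3}$.

Next, $B_1\ge U+LU$ entrywise. For $k>j$ we have $U_{jk}\ge1/(sm)$, and for $2\le k\le j$ we have $L_{j,k-1}U_{k-1,k}\ge1/(\pi s^2m)$. So all entries of $B_1$ outside its first column are at least $1/(\pi\ell^2m)$. Write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Subtracting this common part from the rows of $B_1$ gives
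\begin{equation}\label{eq:doeblin}
\operatorname{osc}(B_1v)\le\Big(1-\frac1{7\ell^2}\Big)\operatorname{osc}v .
\end{equation}

\emph{Step 3: one cycle.} Let $x_j$ alone be fast on $[(j-1)\delta,j\delta)$. Put $x^0=x(0)$, $x^+=x(m\delta)$ and $X=\sup_{[0,m\delta]}|x|_\infty$. For $\eps\le1/N$, the number $\xi=m\delta+e^{-\delta/\eps}$ is $\cO(\ell^{-4})$. A slow variable moves at speed at most $3X$. During the $j$-th interval we therefore have $x_k=x_k^++\cO(\xi X)$ for $k<j$, and $x_k=x_k^0+\cO(\xi X)$ for $k>j$. So $(Mx)_j=p_j+\cO(\xi X)$ there, where
\[
p=GLx^+-GUx^0 .
\]
Up to $\cO(\xi X)$, the variable $x_j$ moves monotonically from $x_j^0$ to $p_j$, and then stays there. It follows that, in the maximum norm,
\[
x^+=p+\cO(\xi X),\qquad X\le C(|x^0|_\infty+|x^+|_\infty)+\cO(\xi X).
\]
By Step 2, the first relation gives $x^+=-B_Gx^0+\cO(\xi X)$. The second then gives $X\le C|x^0|_\infty$ for large $N$. Thus the transition matrix $\Phi$ of a cycle satisfies $\|\Phi+B_G\|_\infty\le C\ell^{-4}$.

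\emph{Step 4: growth.} Suppose that $\min_iv_i=1$ and $\operatorname{osc}v\le1$, and let $v'=-\Phi v$. For large $N$, Steps 1--3 give
\[
\min_iv_i'\ge G-C\ell^{-4}\ge1+\tfrac12\ell^{-3},\qquad\operatorname{osc}v'\le1-\frac1{7\ell^2}+C\ell^{-3}\le1 .
\]
So $-\Phi$ preserves the cone $\{v>0:\operatorname{osc}v\le\min_iv_i\}$, and multiplies the smallest coordinate by at least $1+\ell^{-3}/2$. The solution starting at $\one$ grows exponentially.\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Proposition~\ref{pr:modes}:}
Put $y=F^\sigma(x)$, so that $|y|\le\gamma|x|$, and let $\gamma\le\frac13N^{-1/2}$. If $N=n$, then $|y|_\infty\le|x|_\infty/3$, and $|x|_\infty$ decays at rate $2/3$. In the other cases we use
\[
\tfrac{d}{dt}x_i^2\le d_i(y_i^2-x_i^2).
\]
If $N=1/\eps$, summing gives $\frac d{dt}|x|^2\le(\gamma^2/\eps-1)|x|^2\le-\frac89|x|^2$. If $N=1/\tau$, integrate separately over the fast and the slow group on an interval $[a,t]$ of constant mode. This gives
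\[
|x(t)|^2\le e^{-(t-a)}|x(a)|^2+2\gamma^2\sup_{[a,t]}|x|^2 .
\]
The supremum is therefore at most $2|x(a)|^2$. Cut the intervals between events into pieces with lengths in $[\tau,2\tau)$. Over each piece, $|x|^2$ is multiplied by at most $e^{-\tau}+4\gamma^2\le1-\tau/18$.

For the second statement, use $m=\lfloor N\rfloor$ variables and leave the others uncoupled. In mode $j$, let $x_j$ alone be fast, with input $\frac{12}m\sum_{k\le m}x_k$, and let all other inputs vanish. The gain is $12/\sqrt m\le17N^{-1/2}$. Apply the modes cyclically, each for a time $1/m\ge\max(\eps,\tau)$. The system is positive, and $e^{-t}\one$ is a subsolution. So $x(0)\ge\one$ implies $x(t)\ge e^{-1}\one$ on $[0,1]$. Each variable thus ends its fast interval above $12e^{-1}(1-e^{-1})$. Hence $x(1)\ge12e^{-2}(1-e^{-1})\one\ge1.02\,\one$, and the solution diverges.\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{th:async}:}
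Let $y(k)=F(x(k))$. Consider a register that starts at $x_i(0)$ and, independently at each step $k$, is overwritten by $y_i(k)$ with probability $(\Theta_k)_{ii}$. Its expected content is $x_i(k)$. Each realization is, up to repetitions, a subsequence of $x_i(0),y_i(0),y_i(1),\dots$. By convexity, $[x_i]\le[y_i]+|y_i(0)-x_i(0)|$ on every finite horizon. Proposition~\ref{pr:main}(a) then gives $[x]\le2|x(0)|/\eta$. By Lemma~\ref{le:semi}(a), this implies the stated bound and shows that $x(k)$ is a Cauchy sequence. If its limit had $F_i(x)\ne x_i$, the divergence of $\sum_k(\Theta_k)_{ii}$ would make $x_i(k)$ unbounded. So the limit is the fixed point $0$.

For the last statement, use Step 1 of the proof of Theorem~\ref{th:sharp} with $m=n$ and $M=\gamma H$. One cycle of updates has matrix $-B_G$, where $G=\gamma s>1$ by \eqref{eq:s}. Since $B_G$ is nonnegative and $B_G\one\ge G\one$, the iteration diverges.\hfill$\blacksquare$

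\medskip
\noindent{\it Proof of Theorem~\ref{th:converse}:}
Diagonal changes of variable commute with $D^\sigma$ and $\Theta_k$. So (a) follows from Theorems~\ref{th:n} and \ref{th:async}.

For a diagonal matrix $S$ with entries in $\{0,1\}$, put $P_S=I+S(M-I)$. In case (b), consider the $S$ supported in a single class, including $S=0$. Then $SMS=0$, so $S(I-M)$ is a projection. The transition matrix of the mode with fast set $S$, over a time $\sqrt\eps$, therefore tends to $P_S$ as $\eps\to0$. By continuity, every finite product of these $P_S$ has spectral radius at most one. In case (c), the same holds for the family of all $P_S$, and we set $q=1$.

By the Berger--Wang theorem \cite{BergerWang}, a finite family with this property has joint spectral radius at most one. Hence, for every $\delta>0$, there is a norm $\|\cdot\|_*$ in which all its members have norm at most $1+\delta$ \cite{RotaStrang}. Let $A=M-I$ and $c=2q(1+\delta)$. For a diagonal sign matrix $\Delta$, the matrix $\Delta A$ is a sum of $q$ differences $P_S-P_{S'}$. So the norm $\|x\|_\circ=\max_\Delta\|\Delta x\|_*$ satisfies $\|Ax\|_\circ\le c\|x\|_\circ$. This norm and its dual are invariant under sign changes, hence monotone in the absolute values of the coordinates.

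It remains to show that $\mu(A)\le cK_G$. We use Krivine's argument for operators on lattices (see \cite{Pisier}, and \cite{KLW} for weighted results of this type). Let $0<\nu<\mu(A)$. There is a positive semidefinite $X$ of trace one with $(AXA^\top)_{ii}\ge\nu^2X_{ii}$ for all $i$. Otherwise, separating the diagonals of the matrices $AXA^\top-\nu^2X$ from the nonnegative orthant would give a nonnegative diagonal $Q$ with $\nu^2Q-A^\top QA$ positive definite. This $Q$ would be positive definite, and $\mu(A)\le\nu$.

Write $X_{ij}=v_i^\top v_j$ and $w_i=\sum_jA_{ij}v_j$. Put $a_j=|v_j|$ and $a_i'=|w_i|$, so that $a\ne0$ and $a'\ge\nu a$. Choose $b\ge0$ of dual norm one with $b^\top a'=\|a'\|_\circ$. For all signs $s_i,t_j$,
\[
\Big|\sum_{i,j}b_iA_{ij}a_js_it_j\Big|\le c\|a\|_\circ .
\]
Grothendieck's inequality \cite{Pisier} states that such a bound persists, with an additional factor $K_G$, when the products $s_it_j$ are replaced by inner products of vectors of norm at most one. Use the vectors $w_i/|w_i|$ and $v_j/|v_j|$, with $0/0=0$. We obtain
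\[
\nu\|a\|_\circ\le\|a'\|_\circ=\sum_ib_i|w_i|\le cK_G\|a\|_\circ .
\]
Thus $\mu(A)\le cK_G$. Finally, $\mu(M)\le1+\mu(A)$, and we let $\delta\to0$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Kokotovic} P.~Kokotovi\'c, H.~K. Khalil and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. SIAM, 1999.
\bibitem{Malloci} I.~Malloci, J.~Daafouz and C.~Iung, ``Stabilization of continuous-time singularly perturbed switched systems,'' in \emph{Proc. 48th IEEE Conf. Decision and Control}, 2009.
\bibitem{Chitour} Y.~Chitour, I.~Haidar, P.~Mason and M.~Sigalotti, ``Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems,'' \emph{Automatica}, vol.~155, 2023. arXiv:2205.07699.
\bibitem{BenRejeb} J.~Ben Rejeb, I.-C. Mor\u{a}rescu, A.~Girard and J.~Daafouz, ``Stability analysis of a general class of singularly perturbed linear hybrid systems,'' \emph{Automatica}, vol.~90, pp.~98--108, 2018. arXiv:1706.04932.
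\bibitem{Haidar} I.~Haidar, Y.~Chitour, J.~Daafouz, P.~Mason and M.~Sigalotti, ``Stability criteria for singularly perturbed impulsive linear switched systems,'' arXiv:2507.02446, 2025.
\bibitem{Chazan} D.~Chazan and W.~Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol.~2, pp.~199--222, 1969.
\bibitem{Bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{Kozyakin} V.~S. Kozyakin, ``Algebraic unsolvability of problem of absolute stability of desynchronized systems,'' \emph{Autom. Remote Control}, vol.~51, pp.~754--759, 1990. Revised version: arXiv:1301.5409.
\bibitem{Oswald} P.~Oswald, ``On the convergence rate of SOR: a worst case estimate,'' \emph{Computing}, vol.~52, pp.~245--255, 1994.
\bibitem{Kwapien} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.
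\bibitem{Lochowski} R.~M. {\L}ochowski, ``On truncated variation of Brownian motion with drift,'' \emph{Bull. Pol. Acad. Sci. Math.}, vol.~56, pp.~267--281, 2008.
\bibitem{Rychlik} I.~Rychlik, ``A new definition of the rainflow cycle counting method,'' \emph{Int. J. Fatigue}, vol.~9, pp.~119--121, 1987.
\bibitem{Brokate} M.~Brokate and J.~Sprekels, \emph{Hysteresis and Phase Transitions}. Springer, 1996.
\bibitem{Douglas} J.~Douglas, ``Solution of the problem of Plateau,'' \emph{Trans. Amer. Math. Soc.}, vol.~33, pp.~263--321, 1931.
\bibitem{Young} L.~C. Young, ``An inequality of the H\"older type, connected with Stieltjes integration,'' \emph{Acta Math.}, vol.~67, pp.~251--282, 1936.
\bibitem{Bourgain} J.~Bourgain, ``Pointwise ergodic theorems for arithmetic sets,'' \emph{Publ. Math. IH\'ES}, vol.~69, 1989.
\bibitem{Lewko} A.~Lewko and M.~Lewko, ``Estimates for the square variation of partial sums of Fourier series and their rearrangements,'' \emph{J. Funct. Anal.}, vol.~262, pp.~2561--2607, 2012.
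\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, pp.~73--82, 1974.
\bibitem{BergerWang} M.~A. Berger and Y.~Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol.~166, pp.~21--27, 1992.
\bibitem{RotaStrang} G.-C. Rota and G.~Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, pp.~379--381, 1960.
\bibitem{Pisier} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, pp.~237--323, 2012.
\bibitem{KLW} N.~J. Kalton, E.~Lorist and L.~Weis, ``Euclidean structures and operator theory in Banach spaces,'' \emph{Mem. Amer. Math. Soc.}, vol.~288, 2023.
\end{thebibliography}

\end{document}
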